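# Complexity Dichotomies for Markov Random Fields with a Fixed Translation Invariant Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markovian image model is chosen once and then minimized for many observations. We ask for which priors a global minimizer can be computed whatever the separable data term. The prior is translation invariant on $\mathbb Z^d$, has finite range, finitely many labels and rational values, and its interactions span at least two directions. We prove two dichotomies.

In the first, the data term is the only input. The prior is either a symmetric nearest neighbour prior, or a prior of any order that is non-degenerate at its extreme offsets, as generic priors are. Minimization is polynomial if the prior becomes submodular once the labels are ordered and this order is reversed on a periodic set of sites. It is NP-hard otherwise.

In the second, the prior is of first order and nonnegative edge weights are also part of the input. We exclude one local pattern, called a hidden triangle, which never occurs for nearest neighbour priors or for symmetric priors. Minimization then reduces to one minimum cut, or reduces to one weighted matching, or is NP-hard.

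*Key words:* Markov random fields, global optimization, submodular functions, minimum cut, matching, complexity dichotomy

## 1 Introduction

Darbon [4] showed that a first order Markovian energy with submodular priors can be minimized by a minimum cut for every separable data term. He also showed that submodularity is necessary for his construction to apply. This leaves a more basic question: is submodularity necessary for *any* efficient method?

The known classifications do not answer it for images, because their hardness proofs place the prior on graphs chosen by the reduction. An image model comes with its own graph, and this matters. The halftoning prior $-|x-y|$ of [4] is NP-hard on general graphs, yet it is minimized exactly in [4] by reversing the labels on a checkerboard. One could hope that the lattice permits many other such tricks. This paper determines which ones exist, for two large classes of priors.

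Let us define the problems. The label set $\mathcal L$ is finite and contains a label $0$. A *prior* is a function $h:\mathcal L^W\to\mathbb Q$, where $W\subset\mathbb Z^d$ is a finite window. The prior is fixed. In the **uniform problem**, the input is a box $\mathcal V\subset\mathbb Z^d$ and rational data terms $f_p$, and one minimizes

$$E(u)=\sum_{p\in\mathcal V}f_p(u_p)+\sum_{p:\,(p+W)\cap\mathcal V\neq\emptyset}h(u|_{p+W}),\tag{1}$$

with $u_p=0$ outside $\mathcal V$.

A *first order* prior is given by functions $g_\delta:\mathcal L^2\to\mathbb Q$ for finitely many offsets $\delta\neq0$, with $g_{-\delta}(x,y)=g_\delta(y,x)$. It is *symmetric* if every $g_\delta$ is symmetric. It is a *nearest neighbour* prior if its offsets are among the unit vectors $\pm e_i$. In the **weighted problem**, the input also contains rational weights $w_{pq}\geq0$, as in contrast sensitive models, and one minimizes

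$$E(u)=\sum_{p\in\mathcal V}f_p(u_p)+\sum_{\{p,q\}\subset\mathcal V}w_{pq}\,g_{q-p}(u_p,u_q).\tag{2}$$

With unit weights, (2) is a case of (1), since boundary terms can be moved into the data terms.

Priors whose interactions are all parallel are handled by dynamic programming. For the others, our contributions are the following.

- **Uniform problem (Theorem 4).** Consider a symmetric nearest neighbour prior, or a prior of any order that is non-degenerate at its extreme offsets. Unless P = NP, it is tractable exactly when it is submodular after a relabelling of checkerboard type. In particular, on the 4-neighbour grid with a single symmetric interaction, the restoration case and the halftoning case of [4] are the only tractable ones.
- **Weighted problem (Theorem 5).** For first order priors we replace non-degeneracy by the absence of hidden triangles. This covers every nearest neighbour prior in every dimension, and every symmetric prior with any neighbourhood. Besides a class solved by a minimum cut, exactly one further tractable class appears, unless P = NP. It is solved by weighted matching.

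Section 2 discusses earlier work. Section 3 develops the tools common to both results, which are proved in Sections 4 and 5. Section 6 gives examples, and Section 7 lists the cases left open.

## 2 Related Works

### 2.1 Exact algorithms

Binary submodular energies of first order reduce to minimum cuts [17,13]. The reduction was extended to convex priors by Ishikawa [11], and to submodular priors by Darbon [4] and by Schlesinger and Flach [19]. Submodular energies of higher order are minimized in polynomial time by general algorithms [20]. Gauge transformations are classical in physics [10], and Schlesinger [18] finds label orders that make a given energy submodular.

Other mechanisms exist when the structure of the instances is restricted. Cooper and Živný [3] give a pairwise class solved by minimum cost flow. Feder [7] relates constraint problems with limited fan-out to generalizations of matching. Our matching class is of this nature. What is new is that nothing else occurs under the hypotheses of Theorem 5.

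### 2.2 Hardness results

Kolmogorov and Zabih [13] show that a non-submodular binary interaction is NP-hard on arbitrary graphs. Kolmogorov and Živný [14] classify the valued constraint languages that contain all unary functions, and Thapper and Živný [21] classify the finite-valued ones. Fulla and Živný [8] show that planarity creates no new tractable case in the presence of all unary functions; see also [15]. Kolmogorov, Rolínek and Takhanov [12] study restrictions closed under inverse homomorphisms. None of these results ties each interaction to an offset of a lattice.

On lattices, hardness is known for particular models, such as spin glasses with adjustable couplings [2] and a particular two-dimensional interference channel [16]. Aharonov and Irani [1] study translation invariant problems without data terms.

We borrow two ideas. The signed graph on pairs of labels is used in [14,18]. The rerouting of rays in Appendix A is a standard argument on infinite graphs [5].

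## 3 Development through Pairs of Labels

Large data terms can freeze a site or confine it to two labels. We therefore describe a prior through its restrictions to two labels per site.

A *pair* is an ordered couple $\alpha=(x,x')$ of distinct labels. Fix two sites $p\neq q$ and a labelling $u$ of the other sites, called the *context*. Let $H(x,y)$ be the sum of the prior terms involving $p$ or $q$ when these sites carry $x$ and $y$. The *coupling* of $\alpha=(x,x')$ at $p$ with $\beta=(y,y')$ at $q$ is

$$J_{pq}(\alpha,\beta\,|\,u)=H(x,y')+H(x',y)-H(x,y)-H(x',y').\tag{3}$$

We write $J_\delta=J_{0\delta}$. For a first order prior the context plays no role, and on consecutive labels $-J$ is the coefficient $R_{pq}$ of [4].

Let $S=-S$ be the set of offsets $\delta$ for which $J_\delta$ is not identically zero. Two sites are *adjacent* if their difference is in $S$. Let $\Lambda$ be the group generated by $S$. Its rank is the *rank* of the prior. Different cosets of $\Lambda$ do not interact. If the rank is at most one, each coset is a chain with bounded range and dynamic programming applies. **From now on the rank is at least two.**

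We use three elementary facts.

- **(F1)** $J_{pq}(\alpha,\beta)=J_{qp}(\beta,\alpha)$. For fixed $\beta$ and context, $J_{pq}((x,x'),\beta)=\phi(x')-\phi(x)$ for some function $\phi$ on $\mathcal L$.
- **(F2)** $J_{pq}$ depends on $u_r$ only if $r$ is adjacent to both $p$ and $q$. Indeed, its variation with $u_r$ is a third mixed difference, which is also a variation of $J_{pr}$ and of $J_{qr}$.
- **(F3)** Given a linear order on the labels at each site, the energy is submodular if all couplings of increasing pairs are nonnegative [22].

We say that the site $q$, or the offset $q-p$, *sees* the pair $\alpha$ at $p$ in a given context if $J_{pq}(\alpha,\beta)\neq0$ for some $\beta$.

For a first order prior, we move unary functions into the data terms so that $g_\delta(x,0)=g_\delta(0,y)=0$. Then $\delta$ sees $(x,x')$ exactly when the rows $g_\delta(x,\cdot)$ and $g_\delta(x',\cdot)$ differ. Two labels whose pair is seen by no offset are interchangeable, and only the cheaper one matters at each site. We always merge such labels, which does not change the complexity.

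A *character* is a homomorphism $\chi:\Lambda\to\{\pm1\}$.

**Definition.** A prior is *gauge submodular* if there are a linear order on $\mathcal L$ and a character $\chi$ such that $\chi(\delta)J_\delta(\alpha,\beta\,|\,u)\geq0$ for all $\delta\in S$, all contexts and all increasing pairs $\alpha,\beta$.

For a first order prior, this says that every $\chi(\delta)g_\delta$ with $\delta\in S$ is submodular. Choose an origin in each coset of $\Lambda$ and reverse the order at the sites where $\chi=-1$. By (F3), the energy becomes submodular. It is then minimized in polynomial time, by [4] for first order priors and by [20] in general.

An *orientation* of a set of pairs is a function $o$ with values $\pm1$ and $o(x',x)=-o(x,x')$. The next proposition shows that the order need not be searched for explicitly.

**Proposition 1.** *Assume that every pair is seen by some offset in some context. Let $o$ be an orientation of all pairs and $\chi$ a character such that*

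$$\chi(\delta)\,o(\alpha)\,o(\beta)\,J_\delta(\alpha,\beta\,|\,u)\geq0\tag{4}$$

*always holds. Then the prior is gauge submodular.*

**Proof.** It suffices to show that $o$ is transitive. Let $o(x,y)=o(y,z)=1$. By (F1), $\chi(\delta)J_\delta((x,z),\beta\,|\,u)\geq0$ whenever $o(\beta)=1$. One of these numbers is nonzero, because $(x,z)$ is seen. Hence (4) gives $o(x,z)=1$. □

A *wire* is a simple path of sites, with a pair at each site, such that every edge has nonzero coupling in the given context. Its *sign* is the product of the signs of these couplings. Reversing the pair at an inner site does not change this sign. Wires can be laid along any path.

**Proposition 2.**

(i) *For any two non-constant functions on $\mathcal L$, there are two labels on which both functions take different values.*

(ii) *Fix a context. Let $p_0,\dots,p_k$, $k\geq2$, be a simple path with no edge on which the coupling vanishes identically. Let $\alpha_0$ at $p_0$ be seen by $p_1$, and $\alpha_k$ at $p_k$ by $p_{k-1}$. Then the path carries a wire with end pairs $\alpha_0,\alpha_k$.*

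**Proof.** (i) Let $\phi(x)\neq\phi(y)$. If $\psi(x)=\psi(y)$, take $z$ with $\psi(z)\neq\psi(x)$. One of $(x,z)$ and $(y,z)$ works.

(ii) Suppose that $\alpha_{i-1}$ is chosen and is seen by $p_i$. Take a pair $\beta$ at $p_{i+1}$ seen by $p_i$, with $\beta=\alpha_k$ if $i=k-1$. By (F1), $\alpha_{i-1}$ and $\beta$ define two non-constant functions of the label at $p_i$. Choose $\alpha_i$ by (i). It is coupled to both, and so it is seen by $p_{i+1}$. □

Both hardness proofs build the same object. The edges of the honeycomb graph fall into three parallel classes. A *wall* is a subdivision of the honeycomb drawn on the sites, with a pair at each of its sites, in which every honeycomb edge is a wire. Our walls consist of translates of finitely many pieces, placed periodically. We need two properties.

- The wall is *switchable* if every wire of class 1 has two versions with the same ends and opposite signs, and every choice of versions gives a wall.
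- The wall is *isolated* if two of its sites interact only when they are consecutive on a wire, once the other sites are frozen to prescribed labels. In the weighted problem we also prescribe weights in $\{0,1\}$.

**Proposition 3.** *If there is a switchable wall that is isolated for every choice of versions, then minimization is NP-hard.*

**Proof.** Maximum independent set is NP-hard on planar graphs $G$ of maximum degree three [9]. Such a graph can be drawn in polynomial time in a square grid of polynomial size [23]. Contracting the edges of class 1 turns the honeycomb into the square grid. As degrees are at most three, the drawing lifts to a subdivision of $G$ in the honeycomb.

The edges of classes 2 and 3 form a forest. By reversing pairs at honeycomb vertices, we can give their wires any signs. The signs in class 1 can then be selected freely. We make the path representing each edge of $G$ negative.

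Use large data terms to confine the sites of these paths to their pairs and to freeze all other sites. Let $z_p=0$ or $1$ according as $p$ takes the first or the second label of its pair. The wall is isolated and has no triangle, so the energy is an affine function minus $\sum J_{pq}z_pz_q$, summed over the edges of the paths. The affine part can be chosen freely through the data terms.

Consider the path from $v$ to $v'$. Reverse inner pairs so that only its last coupling is negative. Choose linear terms so that each earlier edge $pq$ costs $J_{pq}z_p(1-z_q)$ and the last one costs $|J_{pq}|z_pz_q$. The path can have cost zero if and only if $z_vz_{v'}=0$.

Finally add $-\varepsilon\sum_{v\in G}z_v$, where $\varepsilon>0$ and $\varepsilon|G|$ is smaller than every nonzero $|J|$. Up to a known constant, the minimum is $-\varepsilon$ times the independence number of $G$. □

## 4 Markovian Energies with Uniform Weights

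The *extreme offsets* are the vertices of the convex hull of $S$. We consider two hypotheses.

- **(A)** The prior has any order and is *non-degenerate at its extreme offsets*. This means that $J_\delta(\cdot,\cdot\,|\,u)$ is not identically zero for any extreme offset $\delta$ and any context $u$, and that for one extreme offset $a$, both $a$ and $-a$ see every pair in every context.
- **(B)** The prior is a symmetric nearest neighbour prior.

For a first order prior, (A) only asks that the normalized table of one extreme offset have distinct rows and distinct columns.

**Theorem 4.** *Let a prior of rank at least two satisfy (A) or (B). If it is gauge submodular, its uniform problem is solvable in polynomial time. Otherwise that problem is NP-hard.*

**Proof.** The algorithm was given in Section 3. We prove hardness in three steps.

Under (A), choose a linear form $\lambda$ that does not vanish on $S$ and attains its maximum over $S$ only at $a$. Scale it so that $\lambda(a)=1$. Under (B), let $\lambda$ be the sum of the coordinates, and let $a\in S$ satisfy $\lambda(a)=1$.

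Call $\delta\in S$ *long* if $\lambda(\delta)=1$. In both cases, each pair $\alpha$ has a long offset $s_\alpha$ such that $\pm s_\alpha$ see it in every context. We use the same offset for a pair and its reverse. We also fix a pair $\omega$ seen by $\pm a$ in every context.

*Step 1: links.* A *link* is a wire, together with a context, that goes from $\omega$ at a site $p$ to $\omega$ at a site $p+D$ and satisfies the following rules:

- every step increases $\lambda$;
- the first and the last steps equal $a$;
- of any two consecutive steps, at least one is long.

Non-consecutive sites of a link differ by more than $1$ in $\lambda$, so they are not adjacent.

Contexts matter only under (A). There, a common neighbour $r$ of the ends of a step $q\to q'$ satisfies
$$\lambda(q')-1\leq\lambda(r)\leq\lambda(q)+1.$$
If the step is $a$, uniqueness of the maximum gives $\lambda(q)<\lambda(r)<\lambda(q')$. By (F2), a link therefore uses its context only in the open slab $\lambda(p)<\lambda<\lambda(p+D)$. Hence links can be translated and concatenated, each keeping its own context.

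The couples (displacement, sign) of the links thus form a subsemigroup of $\Lambda\times\{\pm1\}$. Their displacements generate $\Lambda$. Indeed, Proposition 2 provides a link with steps $(a,a)$ and, in a suitable context, a link with steps $(a,\delta,a)$ for each $\delta\in S$ with $\lambda(\delta)>0$.

The group generated by this semigroup consists of the quotients of its elements. According as it contains $(0,-1)$ or not, one of the following holds:

1. two links have the same displacement and opposite signs;
2. there is a character $\chi$ such that every link of displacement $D$ has sign $\chi(D)$.

*Step 2: in case 2 the prior is gauge submodular.* An *entrance* of $\alpha$ is a wire from $\omega$ to $\alpha$ with steps $(a,s_\alpha)$. An *exit* is a wire from $\alpha$ to $\omega$ with steps $(s_\alpha,a)$. Both exist in every context, by Proposition 2.

Any entrance followed by any exit, each with its own context, is a link of displacement $2(a+s_\alpha)$. This link is positive. All entrances and exits of $\alpha$ therefore have a common sign $\epsilon(\alpha)$. Put
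$$o(\alpha)=\epsilon(\alpha)\,\chi(a+s_\alpha).$$
This is an orientation of all pairs.

Let $\lambda(\delta)>0$ and $J_\delta(\alpha,\beta\,|\,u)\neq0$. In the context $u$, concatenate an entrance of $\alpha$, the step $\delta$ and an exit of $\beta$. The result is a link, so
$$\epsilon(\alpha)\,\epsilon(\beta)\operatorname{sign}J_\delta(\alpha,\beta\,|\,u)=\chi(2a+s_\alpha+s_\beta+\delta).$$
This is (4). The offsets with $\lambda(\delta)<0$ follow by (F1), and Proposition 1 applies.

*Step 3: in case 1 there is a switchable isolated wall.* Choose a linear form $\nu$ with $\nu(a)=0$ that takes equal values on two elements of $S$ only if their difference is parallel to $a$. Since the rank is at least two, we can scale it so that $\max_S\nu=1$. The maximizers lie on a segment $[b,b+ma]$, with real $m\geq0$, whose ends are extreme offsets. Put
$$t_1=a,\qquad t_2=b,\qquad t_3=-b-ma .$$

The three rays $\mathbb Nt_i$ have no adjacencies other than their own edges. First, $nt_i\notin S$ for $n\geq2$, because $t_i$ is extreme. Next, let $n,n'\geq1$. The vector $nt_2-n't_3$ has $\nu\geq2$. The vectors $nt_2-n't_1$ and $n't_1-nt_3$ have $\nu=n$, and for $n=1$ they lie outside $[b,b+ma]$. So none of these vectors is in $S$.

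In the constant context $0$, some pair is seen by all of $t_1,t_2,t_3$. Under (A), apply Proposition 2(i) to $t_2,t_3$ and recall that $a$ sees every pair. Under (B), we have $m=0$; apply it to $a,b$ and use symmetry. In the same way, some pair is seen by all of $-t_1,-t_2,-t_3$.

Let $D$ be the common displacement of the two opposite links. For a large integer $N$, put
$$v_1=2Na+D,\qquad v_2=2Nt_2,\qquad v_3=2Nt_3 .$$
Place black vertices on the lattice generated by $v_1-v_2$ and $v_1-v_3$. Join each black vertex $p$ to the three white vertices $p+v_i$. For $i=2,3$, use $2N$ steps $t_i$. For $i=1$, use $N$ steps $a$, then one of the two links, then $N$ more steps $a$. None of these paths has a chord.

After scaling by $1/(2N)$, this periodic drawing converges to the tiling by the convex hexagon with sides
$$a,\quad b+ma,\quad b,\quad -a,\quad -b-ma,\quad -b .$$
For $m=0$ this is a tiling by bricks. Hence, for large $N$, paths without a common end are far apart. Paths with a common end come close only near that end, where they follow the rays examined above or their opposites. The drawing is therefore an induced subdivision of the honeycomb.

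Freeze the remaining sites to $0$, except at common neighbours of the ends of a link edge, where the context of that link is used. These sites lie in the open slab of the link and within bounded distance of it. By (F2), they affect no other edge of the drawing.

Put the two pairs found above on the black and on the white vertices. Complete the straight parts by Proposition 2, independently of the links selected. We obtain a switchable isolated wall, and Proposition 3 concludes the proof. □

## 5 First Order Energies with Edge Weights

We now allow priors in which different neighbours see different pairs. Call a pair *visible* if at least two offsets see it. We need three definitions.

- The prior is *oriented* if some orientation of the visible pairs and some character satisfy (4) for all visible $\alpha,\beta$.
- It is a *pointer prior* if no pair is seen by three offsets.
- A *hidden triangle* consists of three sites $p,q,r$ and pairs $\alpha$ at $p$ and $\beta$ at $q$, with $J_{pq}(\alpha,\beta)\neq0$, such that $\alpha$ is seen exactly by $q$ and $r$, and $\beta$ exactly by $p$ and $r$.

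The first condition is a linear system over the field with two elements. The other two are checked by inspection. A hidden triangle needs three mutually adjacent sites, so a nearest neighbour prior has none.

**Theorem 5.** *Consider the weighted problem of a first order prior of rank at least two.*

1. *If the prior is oriented, the problem reduces to one minimum cut.*
2. *If it is a pointer prior, the problem reduces to one weighted matching.*
3. *If it is neither and has no hidden triangle, the problem is NP-hard, even with weights in $\{0,1\}$.*

The three assertions are Propositions 6, 7 and 10.

### 5.1 Oriented priors

An oriented prior need not be gauge submodular, because nothing is required of pairs seen by a single neighbour. We eliminate these pairs edge by edge.

**Proposition 6.** *For an oriented prior, the weighted problem reduces to a first order energy with submodular priors.*

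**Proof.** For $\delta\in S$ and a visible pair $\beta$ with $o(\beta)=1$, define a *$\delta$-feature* $\phi$ by
$$\phi(x')-\phi(x)=\chi(\delta)J_\delta((x,x'),\beta).$$
If $\delta$ sees a pair $\alpha$, then some $\delta$-feature separates its labels. Indeed, Proposition 2(i) gives a pair $\beta$ that is coupled to $\alpha$ and is seen by a second neighbour.

Write $x\preceq x'$ if $\phi(x)\leq\phi(x')$ for all features of all offsets. This is a partial order. By (4), the labels of a visible pair are comparable, in the direction given by $o$.

A *$\delta$-class* is a maximal set of at least two labels whose pairs are seen by $\delta$ only. Two distinct $\delta$-classes are disjoint. A *hinge* is a label $y$ that lies in a $\delta$-class $C$ and in a $\delta'$-class $C'$ with $\delta\neq\delta'$. For $x\in C\setminus\{y\}$ and $z\in C'\setminus\{y\}$, (F1) gives

$$J_\delta((x,z),\cdot)=J_\delta((x,y),\cdot),\qquad J_{\delta'}((x,z),\cdot)=J_{\delta'}((y,z),\cdot).\tag{5}$$

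Thus $(x,z)$ is visible, and $x\prec y\prec z$ or $z\prec y\prec x$ according to $o(x,z)$. Keeping $z$ fixed, we see that a hinge is the greatest or the least element of each class containing it.

Partition $\mathcal L$ into *blocks*. The labels of a class that are not hinges form one block, and every other label forms a block by itself. Two labels in different blocks either form a visible pair or lie in a common class, one of them being a hinge. In both cases they are comparable.

Let $\alpha$ be an increasing pair that joins two blocks. By (5), each $J_\delta(\alpha,\cdot)$ is zero or equals $J_\delta(\alpha',\cdot)$ for a visible pair $\alpha'$ with $o(\alpha')=1$. Applying this on both sides of an edge, we obtain from (4)

$$\chi(\delta)J_\delta(\alpha,\beta)\geq0\quad\text{for increasing pairs }\alpha,\beta\text{ that each join two blocks.}\tag{6}$$

A label lying between two elements of a $\delta$-class agrees with them on all features of other offsets. It therefore belongs to the class, and it is not a hinge. Consequently, each label outside a block is above the whole block or below it, and the blocks are linearly ordered. We reverse this order at the sites where $\chi=-1$.

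We take the blocks as new labels. A block with several labels lies in one $\delta$-class. At a site $p$, the choice inside this block affects only $f_p$ and the edge $\{p,p+\delta\}$, and we *assign* the block to that edge. Define
$$G_{pq}(B,B')=\min_{x\in B,\ y\in B'}\big[w_{pq}\,g_{q-p}(x,y)+\tilde f_p(x)+\tilde f_q(y)\big],$$
where $\tilde f$ equals $f$ on the blocks assigned to $\{p,q\}$ and is zero elsewhere. A block assigned to no edge of the box receives the data term $\min_Bf_p$, and the other blocks receive $0$. The new energy is the minimum of (2) over all choices inside the blocks.

It remains to check that $G_{pq}$ is submodular. Let $B_1<B_2$ and $B_1'<B_2'$. Let $(x_1,y_2)$ attain $G_{pq}(B_1,B_2')$, and let $(x_2,y_1)$ attain $G_{pq}(B_2,B_1')$. The couples $(x_1,y_1)$ and $(x_2,y_2)$ have the same total data cost. By (6), their total prior cost is no larger. □

The resulting energy is minimized by one minimum cut [4,19].

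### 5.2 Pointer priors

**Proposition 7.** *For a pointer prior, the weighted problem reduces to a minimum weight matching problem.*

**Proof.** Represent each label $x$ by the word $(g_\delta(x,\cdot))_{\delta\in S}$, whose letters are rows. There are at least four coordinates, none of them is constant, and any two words differ in at most two. We claim that all the words are within Hamming distance one of a common word $c$.

By Proposition 2(i), two labels $x,y$ differ exactly in coordinates 1 and 2. For $i=3,4$, take a label $z^i$ that differs from them in coordinate $i$. To be within distance two of both, $z^i$ must agree with $x$ in one of the first two coordinates, with $y$ in the other, and with both outside $\{1,2,i\}$. Since $z^3$ and $z^4$ already differ in coordinates 3 and 4, they agree in 1 and 2.

Let $c$ be $z^3$ with its third letter replaced by that of $x$. Each of $x,y,z^3,z^4$ differs from $c$ in exactly one coordinate, and these four coordinates are distinct. A word at distance two or three from $c$ agrees with $c$ in one of them, so it is at distance at least three from the corresponding label. A word at distance four or more from $c$ is at distance at least three from $x$. This proves the claim.

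Say that a label *points to* $\delta$ if it differs from $c$ in coordinate $\delta$. Each label points to at most one offset. After moving unary functions into the data terms, $g_\delta(x,y)$ vanishes unless $x$ points to $\delta$ and $y$ points to $-\delta$.

For an edge $e=\{p,q\}$, let $\kappa_p$ be the least data cost of a label of $p$ that points to $q$. Define $\kappa_q$ similarly. Let $\kappa_{pq}$ be the least value of $f_p+f_q+w_{pq}g_{q-p}$ over labels that point to each other. Add three nodes $e_p,e_q,e_0$ and five edges:

| edge | $e_pe_q$ | $p\,e_p$ | $q\,e_q$ | $e_qe_0$ | $e_pe_0$ |
|---|---|---|---|---|---|
| weight | $0$ | $\kappa_{pq}$ | $0$ | $\kappa_p-\kappa_{pq}$ | $\kappa_q$ |

If some label of $p$ points to no site of the box, join $p$ to a new node $p_0$, with the least data cost of such a label as weight.

Consider the matchings that cover all sites and all nodes $e_p,e_q$. The gadget of $e$ is used by neither end, by $p$ alone, by $q$ alone, or by both. Its cost is then $0$, $\kappa_p$, $\kappa_q$ or $\kappa_{pq}$, respectively. The minimum weight of such a matching is therefore the minimum energy. It is computed by Edmonds' algorithm [6]. □

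### 5.3 The remaining priors

Fix linearly independent offsets $a,b\in S$. We work in $\Lambda$. A *ray* is a one-way infinite simple path. The *axis rays* of a site $t$ are the four rays $t\pm\mathbb Na$ and $t\pm\mathbb Nb$. They share only $t$.

Since $\Lambda$ has rank at least two, deleting finitely many sites leaves exactly one infinite component. The following consequence is proved in Appendix A.

**Proposition 8.** *Let $Z$ be a finite set of sites. Let $\mathcal A$ be a finite family of rays that avoid $Z$ and start in $\{v_1,\dots,v_k\}$. Assume that no set of fewer than $k$ sites meets all rays of $\mathcal A$. Then, for any disjoint rays $B_1,\dots,B_k$, there are $k$ disjoint rays that avoid $Z$, start at $v_1,\dots,v_k$, and eventually coincide with $B_1,\dots,B_k$ in some order.*

A *local orientation* on a set $X$ of sites is a family $(o_p)_{p\in X}$ of orientations of the visible pairs such that
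$$o_p(\alpha)\,o_q(\beta)\,J_{pq}(\alpha,\beta)\geq0$$
for all distinct $p,q\in X$ and all visible $\alpha,\beta$.

**Proposition 9.** *If every finite subset of $\Lambda$ has a local orientation, the prior is oriented.*

**Proof.** By compactness, $\Lambda$ has a local orientation. We show that it is unique up to a global sign.

Deleting two sites does not disconnect $\Lambda$, because every other site keeps an axis ray. Take visible pairs at two distant sites $p,q$. There is a simple path from $p$ to $q$ whose second and penultimate sites see these pairs. Proposition 2 turns it into a wire. All pairs on this wire are visible, so the orientation at one end determines the orientation at the other. Any two sites are distant from a third, which gives uniqueness.

The translate of a local orientation is again a local orientation. Hence $o_{p+\gamma}=\chi(\gamma)o_p$ for a sign $\chi(\gamma)$ independent of $p$. The map $\chi$ is a character, and $o_0$ and $\chi$ satisfy (4). □

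**Proposition 10.** *Suppose that the prior is not oriented, is not a pointer prior, and has no hidden triangle. Then its weighted problem is NP-hard with weights in $\{0,1\}$.*

**Proof.** *Step 1: tripods.* Some pair $\theta$ at the origin is seen by three neighbours $v_1,v_2,v_3$. Each $v_i$ has at least three axis rays that avoid the origin. Two sites cannot meet all these rays, since they miss some $v_i$ and then meet at most two of its rays.

By Proposition 8, there are three disjoint *legs*, starting at the $v_i$ and avoiding the origin, that end along any three prescribed disjoint rays. We call the origin, its pair $\theta$ and these legs a *tripod*.

*Step 2: terminals.* By Proposition 9, some finite set $X$ has no local orientation. Consider the axis rays of all neighbours of sites of $X$. Any two of them are eventually equal or eventually disjoint. So there are disjoint rays $T_1,\dots,T_n$, with $n\geq4$, such that each of these axis rays ends along one $T_i$.

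For each triple of indices, fix a tripod ending along the corresponding rays. On each $T_i$, choose a *terminal* $\tau_i$ well beyond the points where the finitely many axis rays and legs ending along $T_i$ have merged with it. Give $\tau_i$ a pair $\omega_i$ seen by both of its neighbours on $T_i$.

A *connection* between $i$ and $j$ is a wire from $(\tau_i,\omega_i)$ to $(\tau_j,\omega_j)$ that avoids $T_i$ and $T_j$ beyond these terminals. We claim that, for some $i\neq j$, there are connections of both signs.

Suppose not. By Proposition 2, the tripod of a triple $i,j,k$ carries three wires from $\theta$ to the terminals. Taken two at a time, they form three connections whose signs have product $+1$. Thus the common sign $\epsilon_{ij}$ of the connections between $i$ and $j$ satisfies
$$\epsilon_{ij}\,\epsilon_{jk}\,\epsilon_{ki}=1 .$$
Reverse $\omega_i$ for each $i\neq1$ with $\epsilon_{1i}=-1$. Now every connection is positive. In Steps 3 and 4 we deduce a local orientation on $X$, which is a contradiction.

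*Step 3: orientation at one site.* We first compare the axis rays of two distinct sites $t,t'$.

- If $t'$ lies on an axis ray of $t$, each site has three axis rays that avoid the other site. These two triples of rays are disjoint from each other.
- Otherwise, all four axis rays of each site avoid the other site, and each meets at most one axis ray of the other site.

Let $p\in X$, let $\alpha$ be visible, and let $t$ see $\alpha$ at $p$. A *probe through $t$* is a wire that starts at $(p,\alpha)$, steps to $t$, and follows an axis ray of $t$ avoiding $p$, up to its terminal $(\tau_i,\omega_i)$. Every such ray carries a probe, by Proposition 2. Two probes whose rays are disjoint form a connection, so they have the same sign.

Let $t\neq t'$ both see $\alpha$. Consider the probes through $t$ whose rays avoid $t'$, and the probes through $t'$ whose rays avoid $t$. All of them have one sign $s(t,t')$:

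- In the first case above, both families are nonempty, and any two rays from different families are disjoint.
- In the second case, each family has at least three rays. Any two rays of one family are therefore disjoint from a common ray of the other.

If a third site $t''$ sees $\alpha$, one axis ray of $t$ avoids $p$, $t'$ and $t''$. Hence $s(t,t')=s(t,t'')$. The sign is thus independent of $t$ and $t'$, and we call it $o_p(\alpha)$. It changes when $\alpha$ is reversed.

*Step 4: agreement along edges.* Let $p,q\in X$, and let $\alpha,\beta$ be visible pairs with $J_{pq}(\alpha,\beta)\neq0$. Some site $t\neq q$ sees $\alpha$, and some site $t'\neq p$ sees $\beta$. Since there is no hidden triangle, we can choose $t\neq t'$.

These two sites have disjoint axis rays that avoid $p$ and $q$. In the first case of Step 3, at least one of the three rays remains on each side. In the second case, at least two rays remain on each side, and each meets at most one ray of the other side.

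Probes along these rays have signs $o_p(\alpha)$ and $o_q(\beta)$, because $q$ sees $\alpha$ and $p$ sees $\beta$. Together with the edge $pq$, they form a connection. It is positive, so
$$o_p(\alpha)\,o_q(\beta)\,J_{pq}(\alpha,\beta)>0 .$$
We have obtained a local orientation on $X$. This contradiction proves the claim of Step 2.

*Step 5: the wall.* Take two connections between $i$ and $j$ with opposite signs, and let $Z$ be the set of their sites. The parts of $T_i$ and $T_j$ beyond the terminals are disjoint and avoid $Z$. By Proposition 8, we can reroute them, keeping their first sites, so that they end along $\mathbb Na$ and $-\mathbb Na$. Call the result the *switch*.

Take also a black tripod ending along $\mathbb Na$ and $\pm\mathbb Nb$, and a white tripod ending along $-\mathbb Na$ and $\pm\mathbb Nb$. Outside a bounded core, each of these three objects consists of axis rays of the origin.

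For large $N$, place a black tripod at each point $p$ of the lattice generated by $2N(a+b)$ and $2N(a-b)$. Place a switch at $p+Na$ and a white tripod at $p+2Na$. The cores are disjoint, and the axis segments between them join them into a subdivision of the honeycomb.

Complete the paths into wires by Proposition 2, in the same way for both versions of each switch. Give weight $1$ to the edges of the selected wires and weight $0$ to all other edges. This wall is switchable and isolated, so Proposition 3 applies. □

## 6 Examples

### 6.1 Restoration priors

**Corollary 11.** *Let one symmetric function $g$ be placed with unit weight on all nearest neighbour edges of $\mathbb Z^d$, $d\geq2$. Minimization with arbitrary data terms is polynomial if $g$ or $-g$ is submodular for some linear order on the labels. Otherwise it is NP-hard.*

**Proof.** If all couplings vanish, the energy is separable. Otherwise (B) holds, and $g$ and $-g$ cannot both be submodular for the same order. The character in the definition of gauge submodularity must then take the same value on all $e_i$. □

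The two alternatives are those used in [4] for restoration and for halftoning. For the Potts prior and any three labels $x<y<z$, the couplings $J((x,y),(x,y))$ and $J((x,y),(y,z))$ have opposite signs. Hence every truncated prior with three labels pairwise beyond the truncation threshold is NP-hard on the 4-neighbour grid, for every fixed positive regularization parameter.

**Corollary 12.** *For a symmetric first order prior of rank at least two, with any neighbourhood, the weighted problem is polynomial if the prior is gauge submodular. Otherwise it is NP-hard.*

**Proof.** The offsets $\delta$ and $-\delta$ see the same pairs. Every pair is therefore visible, and by Proposition 1, oriented means gauge submodular. By Proposition 2(i), some pair is seen by four offsets, so the prior is not a pointer prior. A hidden triangle would satisfy $r=2p-q=2q-p$, which is impossible. Theorem 5 applies. □

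Hypothesis (A) holds for every first order prior $g_\delta=c_\delta\,g$ with $g$ symmetric, whatever the neighbourhood and the signs of the $c_\delta$.

It also holds for a generic patch prior $h$ on a non-collinear window $W$. A vertex of the convex hull of $W-W$ is a difference of two points of $W$ in only one way. Its couplings are therefore mixed differences of $h$ itself, and they are all nonzero when $h$ avoids finitely many hyperplanes.

### 6.2 Least squares halftoning and binary deblurring

**Corollary 13.** *Fix a nonnegative rational kernel $k$ with finite non-collinear support. It is NP-hard to minimize $\|k*u-v\|^2$ over the binary images $u$ supported in a given box, where $v$ is a given finitely supported rational image.*

**Proof.** This is a binary first order energy with $J_\delta((0,1),(0,1))=-2\rho(\delta)$, where $\rho$ is the autocorrelation of $k$. It has rank at least two and satisfies (A).

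Three points of the support give offsets with $\delta_1+\delta_2+\delta_3=0$ and $\rho(\delta_i)>0$. No character equals $-1$ on all three, so the prior is not gauge submodular.

Finally, convolution by $k$ is injective on finitely supported images. Every linear data term on the box is therefore obtained from some $v$, which is found by solving a linear system. Theorem 4 applies. □

### 6.3 A prior that no gauge makes submodular

Take $\mathcal L=S=\{\pm e_1,\pm e_2\}$. Let $g_\delta(x,y)=-1$ if $x=\delta$ and $y=-\delta$, and let $g_\delta(x,y)=0$ otherwise. Each pixel points to a neighbour, and mutual choices are rewarded. This is a pointer prior, so it is tractable for all data terms and weights.

It is not gauge submodular. The indicator function of each label would have to be monotone, so all four labels would be extreme in the order. Thus the hypotheses of Theorem 4 cannot simply be dropped.

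## 7 Conclusion

Under the hypotheses of Theorem 4, and unless P = NP, submodularity up to a gauge is necessary for every polynomial global optimization method, even though the graph and the weights are fixed. For weighted first order priors without hidden triangles, matching is the only alternative to minimum cuts.

Two cases are not classified here. One is the uniform problem for priors that satisfy neither (A) nor (B). The other is the weighted problem for priors that have a hidden triangle and are neither oriented nor pointer priors. In the latter case, a coupling of the wrong sign may lie on no connection, so our hardness argument does not reach it.

## A Proof of Proposition 8

Discard initial segments of the rays $B_j$ so that they avoid $Z$. After any finite set is deleted, all rays end in the unique infinite component. We can therefore choose, one after another, disjoint finite connected sets $Y_1,\dots,Y_k$ that avoid $Z$ and that each meet every ray of $\mathcal A$ and every $B_j$.

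Form a finite graph from the $Y_i$ and from the initial segments of the rays of $\mathcal A$, up to their last meeting with $\bigcup Y_i$. On each $B_j$, choose a site $b_j$ beyond all sites of this graph, and add the segment of $B_j$ up to $b_j$.

Any set of fewer than $k$ sites misses one ray of $\mathcal A$, one $Y_i$ and one $B_j$. Hence it does not separate $\{v_1,\dots,v_k\}$ from $\{b_1,\dots,b_k\}$. Menger's theorem gives $k$ disjoint paths between these two sets. Continuing them along the $B_j$ gives the required rays. □

## References

[1] D. Aharonov, S. Irani, Translationally invariant constraint optimization problems, arXiv:2209.08731 (2022).

[2] F. Barahona, On the computational complexity of Ising spin glass models, Journal of Physics A 15 (1982) 3241–3253.

[3] M. C. Cooper, S. Živný, Hybrid tractability of valued constraint problems, Artificial Intelligence 175 (2011) 1555–1569.

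[4] J. Darbon, Global optimization for first order Markov random fields with submodular priors, Discrete Applied Mathematics 157 (2009) 3412–3423.

[5] R. Diestel, Graph Theory, 5th ed., Springer, 2017.

[6] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, Journal of Research of the National Bureau of Standards 69B (1965) 125–130.

[7] T. Feder, Fanout limitations on constraint systems, Theoretical Computer Science 255 (2001) 281–293.

[8] P. Fulla, S. Živný, On planar valued CSPs, Journal of Computer and System Sciences 87 (2017) 104–118.

[9] M. R. Garey, D. S. Johnson, The rectilinear Steiner tree problem is NP-complete, SIAM Journal on Applied Mathematics 32 (1977) 826–834.

[10] A. Hartmann, K. Usadel, Exact determination of all ground states of random field systems in polynomial time, Physica A 214 (1995) 141–152.

[11] H. Ishikawa, Exact optimization for Markov random fields with convex priors, IEEE Transactions on Pattern Analysis and Machine Intelligence 25 (2003) 1333–1336.

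[12] V. Kolmogorov, M. Rolínek, R. Takhanov, Effectiveness of structural restrictions for hybrid CSPs, arXiv:1504.07067 (2015).

[13] V. Kolmogorov, R. Zabih, What energy functions can be minimized via graph cuts?, IEEE Transactions on Pattern Analysis and Machine Intelligence 26 (2004) 147–159.

[14] V. Kolmogorov, S. Živný, The complexity of conservative valued CSPs, Journal of the ACM 60 (2) (2013).

[15] M. Li, A. Shekhovtsov, D. Huber, Complexity of discrete energy minimization problems, arXiv:1607.08905 (2016).

[16] E. Ordentlich, R. M. Roth, Two-dimensional maximum-likelihood sequence detection is NP hard, IEEE Transactions on Information Theory 57 (2011) 7661–7670.

[17] J. C. Picard, H. D. Ratliff, Minimum cuts and related problems, Networks 5 (1975) 357–370.

[18] D. Schlesinger, Exact solution of permuted submodular MinSum problems, in: Energy Minimization Methods in Computer Vision and Pattern Recognition, 2007.

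[19] D. Schlesinger, B. Flach, Transforming an arbitrary minsum problem into a binary one, Tech. rep., Dresden University of Technology (2006).

[20] A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, Journal of Combinatorial Theory Series B 80 (2000) 346–355.

[21] J. Thapper, S. Živný, The complexity of finite-valued CSPs, Journal of the ACM 63 (4) (2016).

[22] D. M. Topkis, Minimizing a submodular function on a lattice, Operations Research 26 (1978) 305–321.

[23] L. G. Valiant, Universality considerations in VLSI circuits, IEEE Transactions on Computers C-30 (1981) 135–140.
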